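# The Rank of Hashed Features and Multitask Learning without Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing is usually judged by how well it preserves inner products. We ask instead how many degrees of freedom it leaves to a model trained in the hashed space. For every data matrix, over every field, we determine the rank after hashing into $m$ buckets to within $O(\sqrt{m\log m})$. The error does not depend on the number of features or examples, and it is optimal up to the logarithm. The answer depends only on how the rank of the data decays when features are dropped at random. It gives a table size at which all but a few tasks of a multitask problem have exactly zero interference. We also prove a rank formula for the product of any two matrices with a random permutation between them.

## 1 Introduction

Feature hashing sends feature $j$ to a random bucket $h(j)\in[m]$ with a sign $\xi_j$, and represents a vector $x$ by
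$$\phi_i(x)=\sum_{j:\,h(j)=i}\xi_jx_j .$$
Weinberger et al. (2009) use this map to keep the predictors $w_u$ of many tasks $u$ in one table. They analyze the table $\sum_u\phi_u(w_u)$, where the maps $\phi_u$ are independent, and show that the tasks disturb each other only slightly.

They also remark that the table can be trained directly. A trained table need not equal that sum, and it may cancel collisions altogether. How much of the original model survives hashing *exactly*, and when can the interference between tasks be made zero?

This is a question about rank. Let the rows of $X$ be the examples, and let $X^\phi$ be the matrix of hashed examples. The prediction vectors available after hashing form the column space of $X^\phi$, which is a subspace of the column space of $X$.

Worst-case bounds say little about this subspace. If $X$ is the $r\times r$ identity, then full rank needs $m$ of order $r^2$, while other matrices of rank $r$ need barely more than $r$ buckets. Precise answers are known for special $X$. For instance, rows with disjoint supports of size $k$ give the random $k$-XORSAT matrix. Data matrices, however, can have arbitrary linear dependencies among their features.

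We show that one function of one variable captures the effect of all these dependencies. Let $\rho(p)$ be the expected rank of $X$ when each feature is kept with probability $p$. Then
$$\operatorname{rk}X^\phi\approx\min_{0\le p\le1}\big\{\rho(p)+m(1-p+p\ln p)\big\}.$$

Our contributions are as follows. 1. Section 3.1 establishes this formula for every $X$, with exponential tail bounds. 2. Section 3.2 gives a formula for an arbitrary sketching matrix with randomly permuted columns. 3. Section 4 determines how many degrees of freedom a collection of tasks loses by sharing one table.

## 2 Hash Functions and Dropout Curves

Let $\mathbb F$ be any field, and let $X\in\mathbb F^{n\times d}$ have columns $a_1,\dots,a_d$. The values $h(j)$ are independent and uniform in $[m]$. The multipliers $\xi_j$ are arbitrary nonzero scalars, independent of $h$. The matrix $X^\phi$ has columns
$$c_i=\sum_{j:\,h(j)=i}\xi_ja_j,\qquad i\in[m].$$

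**Definition 1.** Let $S_p\subseteq[d]$ contain each index independently with probability $p$. The *dropout curve* of $X$ is
$$\rho_X(p)=\mathbf E\dim\operatorname{span}\{a_j:j\in S_p\}.$$

Rescaling columns does not change $\rho_X$. In the proofs we therefore condition on $\xi$ and absorb it into $X$.

We write $H(\lambda)=1-e^{-\lambda}$. For $p\in[0,1]$, with $0\ln0=0$, put
$$\kappa(p)=1-p+p\ln p=\sup_{\lambda\ge0}\,\{H(\lambda)-p\lambda\}.\tag{1}$$
The function $\kappa$ is convex and decreases from $1$ to $0$.

## 3 Analysis

We first record standard properties of the dropout curve. They are proved in Appendix A.

**Lemma 2.** *The function $\rho_X$ is nondecreasing and concave, and $\rho_X'\le d$. For every $z>0$,*
$$\mathbf E\,z^{\dim\operatorname{span}\{a_j:\,j\in S_p\}}\le e^{(z-1)\rho_X(p)} .$$

### 3.1 Concentration of the Rank

**Theorem 3.** *Let $\delta\in(0,1)$, $L=\ln(6m^2/\delta)$ and*
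$$V=\min_{0\le p\le1}\{\rho_X(p)+m\kappa(p)\}.$$
*For every $X$,*
$$\Pr\Big[\,|\operatorname{rk}X^\phi-V|>5\sqrt{mL}\,\Big]\le\delta .$$

Neither $n$ nor $d$ enters the bound. This matters because hashing is used when $d$ is far larger than $m$. For $m=2^{22}$ and $\delta=10^{-6}$ the error is below $0.02m$, for a vocabulary of any size.

The order $\sqrt m$ cannot be improved. For the $m\times m$ identity, the rank is the number of occupied buckets, which fluctuates on that scale.

The value $V$ does not involve $\xi$. Up to the stated error, unsigned hashing, signed hashing and hashing with generic multipliers therefore keep the same rank on every data set.

The proof interpolates between hashing and dropout. Give each feature an independent uniform position $\omega_j\in[0,m)$, and let $h(j)=\lfloor\omega_j\rfloor+1$. For an integer $i\ge0$ and a real $k\ge0$ with $i+k\le m$, put
$$W(i,k)=\operatorname{span}\big(\{c_1,\dots,c_i\}\cup\{a_j:\omega_j\ge m-k\}\big),\qquad G(i,k)=\dim W(i,k).$$
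Thus the first $i$ buckets contribute their sums, and the last $k$ contribute their individual features. At the two extremes,
$$G(m,0)=\operatorname{rk}X^\phi,\qquad \mathbf E\,G(0,k)=\rho_X(k/m).$$

Call $[i,m-k)$ the *gap*. Let $\mathcal F(i,k)$ record which features lie outside the gap, together with their positions. It determines $W(i,k)$. Given $\mathcal F(i,k)$, the other features are independent and uniform in the gap.

The main obstacle is cancellation: a bucket's sum may lie in $W(i,k)$ although its features do not. The next lemma controls this with no error term.

**Lemma 4.** *Let $\tau\ge2$, $z=1-1/\tau$ and $F(i,k)=\mathbf E\,z^{G(i,k)}$. If $i+k+\tau\le m$, then*
$$F(i+1,k)\le\Big(1-\frac1\tau\Big)F(i,k)+\frac1\tau\,F(i,k+\tau).$$

*Proof.* Write $W=W(i,k)$ and $G=G(i,k)$. Condition on $\mathcal F(i,k)$ and on the set $S$ of features with positions in $[i,i+\tau)$. Each feature of $S$ then lies in bucket $i+1$ independently with probability $1/\tau$.

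Let $D$ be the rank of $\{a_j:j\in S\}$ modulo $W$. Choose $D$ features of $S$ that are independent modulo $W$, and condition also on the positions of the rest of $S$. Distinct subsets of the chosen features have distinct sums modulo $W$. So at most one subset, if placed in bucket $i+1$, gives $c_{i+1}\in W$. Since $1/\tau\le z$, that subset has probability at most $z^D$.

Hence the conditional mean of $z^{G(i+1,k)}$ is at most $z\cdot z^G+(1-z)z^{G+D}$. Finally, $G+D$ has the law of $G(i,k+\tau)$, because both arise by adding the features from a subinterval of the gap of length $\tau$. ∎

Iterating Lemma 4 produces a random walk in $k$ with rare long jumps. The Poisson rate function $\kappa$ governs the lower tail of this walk, which explains its appearance in $V$. Appendix B completes the lower bound, and Appendix C proves the upper bound.

### 3.2 General Sketches

The hashing matrix may be replaced by any matrix $B$, provided that features are assigned to its columns in random order. The sketch then also enters only through its dropout curve.

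**Theorem 5.** *Let $X\in\mathbb F^{n\times d}$ and $B\in\mathbb F^{m\times d}$ be arbitrary, and let $\Pi$ be a uniformly random $d\times d$ permutation matrix. Then*
$$\mathbf E\operatorname{rk}(X\Pi B^\top)=\min_{0\le q\le1}\ \max_{0\le p\le1}\ \{\rho_X(p)+\rho_B(q)-dpq\}+O(d^{5/6}),$$
*where the implied constant is absolute. The rank differs from its mean by more than $t$ with probability at most $2e^{-t^2/(4d)}$.*

The proof is in Appendix D. No sparsity or independence is assumed within either matrix. On the other hand, the error depends on $d$, so Theorem 5 does not contain Theorem 3.

One consequence is that isolated features are essentially the worst data for every sketch.

**Corollary 6.** *If $X$ has rank $r$, then $\mathbf E\operatorname{rk}(X\Pi B^\top)\ge\rho_B(r/d)-O(d^{5/6})$. Equality holds, up to the same error, for $X=(I_r\ \ 0)$.*

*Proof.* Concavity gives $\rho_X(p)\ge rp$, with equality for $(I_r\ \ 0)$. Also $\max_p(rp-dpq)=(r-dq)_+$. Since $0\le\rho_B'\le d$, the function $(r-dq)_++\rho_B(q)$ is smallest at $q=r/d$. ∎

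## 4 Applications

**Multitask Learning.** Let each task $u\in U$ have a real data matrix $X_u$, with rank $r_u$ and dropout curve $\rho_u$. Call a set $U'\subseteq U$ *interference-free* if, for every choice of predictors $(w_u)_{u\in U'}$, some table $w\in\mathbb R^m$ satisfies
$$\langle w,\phi_u(x)\rangle=\langle w_u,x\rangle$$
for all $u\in U'$ and all $x$ in the row space of $X_u$. Define
$$\Delta=\max_{0\le p\le1}\Big\{\sum_u\big(r_u-\rho_u(p)\big)-m\kappa(p)\Big\},\qquad m^*=\sup_{0\le p<1}\frac{\sum_u(r_u-\rho_u(p))}{\kappa(p)} .$$
Then $\Delta\ge0$, with equality exactly when $m\ge m^*$. The value $m^*$ may be infinite.

**Corollary 7.** *Let $E=5\sqrt{mL}$. With probability at least $1-\delta$, all of the following hold.*

1. *Some interference-free set omits at most $\Delta+E$ tasks.*
2. *The tasks omitted by any interference-free set have total rank at least $\Delta-E$.*
3. *The least number of (task, feature) pairs that must be given an extra, unshared weight to make all of $U$ interference-free lies in $[\Delta-E,\Delta+E]$.*

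*Proof.* Let $X$ be block diagonal with blocks $X_u$. It has rank $r=\sum_u r_u$ and dropout curve $\sum_u\rho_u$, so $\Delta=r-V$.

By duality, $U'$ is interference-free exactly when the map $(x_u)\mapsto\sum_u\phi_u(x_u)$ is injective on the direct sum of the row spaces of its tasks. For $U'=U$ the kernel has dimension $r-\operatorname{rk}X^\phi$. By Theorem 3 this is within $E$ of $\Delta$.

Deleting a task on which some kernel vector is nonzero lowers the kernel dimension by at least one. Deleting any task $u$ lowers it by at most $r_u$. This proves the first two claims.

An unshared weight appends one column of $X$ to $X^\phi$. The least number of such columns that restores the column space of $X$ is $r-\operatorname{rk}X^\phi$. ∎

The tasks may differ from each other arbitrarily, and they may have any number of features.

**Personalization.** Weinberger et al. add a global predictor to the personal ones. Each global column is a sum of personal columns. So the rank of $X$ is unchanged, and its dropout curve can only rise. Although the global features cause additional collisions, they never increase the loss $r-V$.

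**Multiple Hashing.** Hashing each feature $c$ times amounts to repeating each column $c$ times. Theorem 3 then applies with the curve $\rho_X(1-(1-p)^c)$ and the same error.

## 5 Examples

We evaluate the formulas in four cases. The first two recover known answers.

For $X=I_r$ we have $\rho_X(p)=rp$. This gives $V=m(1-e^{-r/m})$, the classical occupancy formula.

Suppose that each task consists of one example with $k$ words. Then $m^*/|U|=\sup_p(1-p)^k/\kappa(p)$. This equals $2$ for $k=2$, matching the emergence of the giant component in a random graph. For $k=3$ it is about $1.089$, the reciprocal of the 3-XORSAT threshold.

Suppose instead that each task has two examples on four words, with any two columns independent. Then $r_u-\rho_u(p)=2(1-p)^3(1+p)$, and numerically $m^*\approx2.63\,|U|$.

Finally, let $X$ have rank $r$ with every $r$ columns independent, as in a Vandermonde matrix. Then $\rho_X(p)=\min(r,dp)-O(\sqrt r)$, so
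$$V=\min\{r,\ m(1-e^{-d/m})\}-O(\sqrt r).$$
Whatever its algebraic structure, such a matrix essentially attains the smaller of the two obvious bounds, namely its rank and the number of occupied buckets.

## 6 Related Work

**Freksen, Kamma and Larsen (2018)** determine tightly when feature hashing preserves the norm of one vector. **Nelson and Nguyen (2013)** show that sketches with one nonzero per column need $\Omega(r^2)$ rows to embed every $r$-dimensional subspace. **Cheung, Kwok and Lau (2013)** preserve rank $r$ in $O(r)$ dimensions using sparse matrices with random coefficients from a large field. **Beretta et al. (2026)** bound the least singular value of sparse sketches in $O(r)$ dimensions. These are worst-case guarantees, and they do not identify the rank for a given data set.

The closest result is the rank formula of **Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien (2020)** for sparse random matrices with prescribed degrees. It proves a conjecture of Lelarge and extends work of **Ayre et al. (2020)** and **Cooper, Frieze and Pegden (2019)**. Its error is $o(n)$, under a moment condition on the degrees.

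Their expression is the special case of the one in Theorem 5 in which all columns of both $X$ and $B$ are standard basis vectors. In that case $X\Pi B^\top$ is the matrix of the bipartite configuration model. Theorem 5 allows arbitrary matrices on both sides and has a polynomial rate. It does not formally contain their theorem, which treats simple graphs and more general nonzero entries. For such models, exact full-rank criteria are also known (**Coja-Oghlan et al., 2022**).

Several of our tools are borrowed. The counting step in Lemma 4 is that of **Odlyzko (1988)**, and the comparison of a random sum with a random subset is in the spirit of **Samorodnitsky (2020)**. Adjoining random features is a form of pinning, as in **Coja-Oghlan et al. (2020)**. Appendix D is a discrete version of the adaptive interpolation of **Barbier and Macris (2019)**, and both of our interpolations were guided by the Hamilton–Jacobi viewpoint of **Mourrat (2021)**. Up to normalization, $\rho_X'$ is the erasure EXIT function of coding theory (**Ashikhmin, Kramer and ten Brink, 2004**).

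## 7 Conclusion

The number of degrees of freedom that survive feature hashing is a simple transform of the dropout curve of the data. This holds for every data matrix, with nearly optimal error. For multitask learning it determines, up to a small number of exceptional tasks or weights, when a shared table is as expressive as separate predictors.

These results concern exact representability under fully random hashing. They do not bound the norm of the trained table or its generalization error. We leave open whether the error in Theorem 5 can be made independent of $d$.

## References

Ashikhmin, A., Kramer, G., & ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*.

Ayre, P., Coja-Oghlan, A., Gao, P., & Müller, N. (2020). The satisfiability threshold for random linear equations. *Combinatorica*.

Barbier, J., & Macris, N. (2019). The adaptive interpolation method. *Probab. Theory Related Fields*.

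Beretta, L., Bombari, S., Glasgow, M., Meyer, R. A., Shin, K., & Woodruff, D. P. (2026). Optimal injectivity of the SparseStack. arXiv:2611.12867.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cheung, H. Y., Kwok, T. C., & Lau, L. C. (2013). Fast matrix rank algorithms and applications. *J. ACM*.

Coja-Oghlan, A., Ergür, A. A., Gao, P., Hetterich, S., & Rolvien, M. (2020). The rank of sparse random matrices. *SODA*. arXiv:1906.05757.

Coja-Oghlan, A., Gao, P., Hahn-Klimroth, M., Lee, J., Müller, N., & Rolvien, M. (2022). The full rank condition for sparse random matrices. arXiv:2112.14090.

Cooper, C., Frieze, A., & Pegden, W. (2019). On the rank of a random binary matrix. *SODA*.

Freksen, C. B., Kamma, L., & Larsen, K. G. (2018). Fully understanding the hashing trick. *NeurIPS*.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. Henri Lebesgue*.

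Nelson, J., & Nguyen, H. L. (2013). Sparsity lower bounds for dimensionality reducing maps. *STOC*.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*.

Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy functions. *IEEE Trans. Inf. Theory*.

Weinberger, K., Dasgupta, A., Attenberg, J., Langford, J., & Smola, A. (2009). Feature hashing for large scale multitask learning. *ICML*.

## A The Dropout Curve

*Proof of Lemma 2.* Differentiating in each inclusion probability gives
$$\rho_X'(p)=\sum_j\Pr\big[a_j\notin\operatorname{span}\{a_l:l\in S_p\setminus\{j\}\}\big].$$
This lies in $[0,d]$ and is nonincreasing in $p$.

For the last claim we use Theorem 6.12 of Boucheron, Lugosi and Massart (2013). Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all but the $j$th variable. Suppose that $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. The theorem states that
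$$\ln\mathbf E e^{\lambda Z}\le(e^\lambda-1)\,\mathbf EZ\qquad\text{for all real }\lambda.$$
Take $Z$ and $Z_j$ to be the ranks of the columns in $S_p$ and in $S_p\setminus\{j\}$. The hypotheses hold because a column whose deletion lowers the rank belongs to every basis. ∎

## B The Lower Tail

In this appendix and the next, write $R=\operatorname{rk}X^\phi$ and $\rho=\rho_X$. Both $R$ and $V$ lie in $[0,m]$, so Theorem 3 is trivial unless $m\ge25L$. We assume this, and set
$$T=\big\lceil\sqrt{m/L}\,\big\rceil\le1.2\sqrt{m/L}.$$
We show that each tail has probability at most $\delta/2$.

Apply Lemma 4 with $\tau=T+1$, and let $N=m-\tau$. Let $\eta_1,\dots,\eta_N$ be independent Bernoulli$(1/\tau)$ variables, and define
$$K_0=0,\qquad K_{t+1}=\min(K_t+\tau\eta_{t+1},\ t+1).$$
Since $K_t\le t$, the lemma applies at $(i,k)=(N-t-1,K_t)$. As $F$ is nonincreasing in $k$, it yields
$$F(N-t,K_t)\le\mathbf E\big[F(N-t-1,K_{t+1})\mid K_t\big].$$
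Iterating, and using $R\ge G(N,0)$ and Lemma 2, we obtain
$$\mathbf Ez^R\le\sum_{k=0}^N\Pr[K_N=k]\;e^{-\rho(k/m)/\tau}.\tag{2}$$

Unrolling the recursion gives $K_N=\min_{0\le t\le N}\big(t+\tau\sum_{s>t}\eta_s\big)$. For $\lambda\ge0$ we have $H(\lambda)\le\min(\lambda,1)$, and hence
$$\mathbf Ee^{-\lambda K_N/\tau}\le\sum_{t=0}^Ne^{-\lambda t/\tau}\Big(1-\frac{H(\lambda)}\tau\Big)^{N-t}\le m\,e^{-NH(\lambda)/\tau}\le em\,e^{-mH(\lambda)/\tau}.$$
Markov's inequality and (1) now give $\Pr[K_N=k]\le em\,e^{-m\kappa(k/m)/\tau}$. Substituting in (2),
$$\mathbf Ez^R\le em^2e^{-V/\tau}.$$

Therefore $z^R\le e^{L-V/\tau}$ with probability at least $1-\delta/2$. Since $\ln(1/z)\le1/(\tau-1)$, on this event
$$R\ge(\tau-1)(V/\tau-L)\ge V-m/\tau-TL\ge V-2.2\sqrt{mL}.\qquad∎$$

## C The Upper Tail

Now let $\theta=\sqrt{L/m}$ and $z=1+\theta$, and put
$$\psi(i,k)=\theta^{-1}\ln\mathbf E\,z^{G(i,k)} .$$
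This function is smooth and nondecreasing in $k$. By Lemma 2, $\psi(0,k)\le\rho(k/m)$.

**One step.** Suppose that the gap has length $\ell=m-i-k\ge1$. Let $\ell\Lambda$ be the number of features in the gap with $a_j\notin W(i,k)$. Let $\tilde{\mathbf E}$ denote expectation under the law reweighted by $z^{G(i,k)}$.

Given $\mathcal F(i,k)$, increasing $k$ by $\epsilon$ raises $G$ by one with probability $\epsilon\Lambda+O(\epsilon^2)$, and by more with probability $O(\epsilon^2)$. Hence $\partial_k\psi=\tilde{\mathbf E}\Lambda$.

Increasing $i$ by one can raise $G$ only if bucket $i+1$ receives one of those $\ell\Lambda$ features. This has conditional probability
$$1-(1-1/\ell)^{\ell\Lambda}\le H(\Lambda)+1/\ell .$$
Here we used that $e^{-s/\ell}-(1-1/\ell)^s\le se^{-(s-1)/\ell}/(2\ell^2)\le1/\ell$ for integers $s\ge0$. Since $\ln(1+t)\le t$ and $H$ is concave,
$$\psi(i+1,k)-\psi(i,k)\le H(\partial_k\psi(i,k))+1/\ell.\tag{3}$$

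**Summing along a line.** Fix $q\in[0,1]$, let $N=m-2T$, and define
$$\Psi_t=\frac1T\int_0^T\psi(N-t,\ qt+s)\,ds,\qquad 0\le t\le N.$$
Fix $t<N$, and write $f(k)=\psi(N-t-1,k)$. For $k\le q(t+1)+T$ the corresponding gap has length at least $T$.

The function $H(f')$ takes values in $[0,1]$. Shifting an interval of integration by at most $1$ therefore changes its integral by at most $1$. Applying (3), then this observation, and then (1), we get
$$\begin{aligned}
\Psi_t&\le\frac1T\int_0^T\Big[f(qt+s)+\int_0^1H\big(f'(qt+s+q\sigma)\big)\,d\sigma\Big]ds+\frac2T\\
&\le\frac1T\int_0^T\Big[f(qt+s)+\int_0^1qf'(qt+s+q\sigma)\,d\sigma\Big]ds+\kappa(q)+\frac2T\\
&=\Psi_{t+1}+\kappa(q)+\frac2T .
\end{aligned}$$
We also have $\psi(N,0)\le\Psi_0$, $\ \Psi_N\le\psi(0,qN+T)$ and $R\le G(N,0)+2T$. Hence
$$\psi(m,0)\le\rho\Big(\frac{qN+T}m\Big)+m\kappa(q)+2T+\frac{2m}T.\tag{4}$$

**Choice of $q$.** Let $p$ attain the minimum defining $V$. Note that
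$$m\big(\kappa(0)-\kappa(T/m)\big)=T\ln(em/T)\le T\ln(em).$$
If $p<T/m$, then $V\ge m-T\ln(em)\ge R-TL$, and we are done.

Otherwise take $q=p-T/m$. Convexity gives $m\kappa(q)\le m\kappa(p)+T\ln(em)$. Since $\ln(em)+2\le L$, inequality (4) yields
$$\psi(m,0)\le V+TL+2m/T\le V+3.2\sqrt{mL}.$$
By Markov's inequality, $R\ln z\le\theta\psi(m,0)+L$ with probability at least $1-\delta/2$. Using $\ln z\ge\theta-\theta^2/2$ and $R\le m$, we conclude that on this event
$$R\le\psi(m,0)+L/\theta+\theta m/2\le V+4.7\sqrt{mL}.$$
Together with Appendix B, this proves Theorem 3. ∎

## D Permuted Sketches

*Proof of Theorem 5.* We may assume that $d$ is large. List the columns $a_1,\dots,a_d$ of $X$ and $b_1,\dots,b_d$ of $B$ in independent uniformly random orders. For integers $s,i,j\ge0$ with $s+i\le d$ and $s+j\le d$, define
$$M(s,i,j)=\begin{pmatrix}\sum_{l\le s}a_lb_l^\top&(a_{d-i+1}\ \cdots\ a_d)\\[2pt](b_{d-j+1}\ \cdots\ b_d)^\top&0\end{pmatrix},\qquad g(s,i,j)=\mathbf E\operatorname{rk}M(s,i,j).$$
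We must estimate $g(d,0,0)$.

A transposition in either order changes $M$ by a matrix of rank at most one. Revealing the two orders position by position thus gives a martingale with $2d$ increments, each bounded by $1$. Consequently $\operatorname{Var}\operatorname{rk}M\le2d$, and Azuma's inequality gives the tail bound of the theorem.

**Local changes.** Fix $(s,i,j)$ with $s+i<d$ and $s+j<d$. Condition on the columns used in $M=M(s,i,j)$, and call the others *free*. Pad vectors with zeros as needed. Let $\hat x$ be the fraction of free columns $a$ outside the column space of $M$. Let $\hat y$ be the fraction of free columns $b$ with $b^\top$ outside the row space of $M$. Their means are
$$x(s,i,j)=g(s,i+1,j)-g(s,i,j),\qquad y(s,i,j)=g(s,i,j+1)-g(s,i,j).$$

Choose free columns $a$ and $b$ independently and uniformly. By elimination,
$$\operatorname{rk}\begin{pmatrix}M&a\\b^\top&\gamma\end{pmatrix}-\operatorname{rk}M=\begin{cases}2&\text{if both lie outside their spaces},\\1&\text{if exactly one does},\\\mathbf 1\{\gamma\ne\mu^\top M\nu\}&\text{if }a=M\nu\text{ and }b^\top=\mu^\top M.\end{cases}$$
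Let $\zeta$ be the probability that the third case occurs with $\mu^\top M\nu\ne0$. Taking $\gamma=0$ shows that
$$g(s,i+1,j+1)-g(s,i+1,j)-g(s,i,j+1)+g(s,i,j)=\zeta\ge0 .$$
Together with submodularity of rank, this gives the following monotonicity.

> (M) The function $x$ is nonincreasing in $i$ and nondecreasing in $j$. The function $y$ is nondecreasing in $i$ and nonincreasing in $j$.

For $\gamma=-1$ the bordered matrix has rank $1+\operatorname{rk}(M+ab^\top)$. Therefore
$$\mathbf E\hat x\hat y-\zeta\le g(s+1,i,j)-g(s,i,j)\le\mathbf E\hat x\hat y.\tag{5}$$

**Decorrelation.** Let $\tau\ge1$ be an integer with $s+i+\tau<d$, and put
$$Z=\big(\operatorname{rk}M(s,i+\tau,j)-\operatorname{rk}M(s,i,j)\big)/\tau .$$
Given the used columns, the mean of $Z$ is at most $\hat x$. By (M), $\mathbf EZ$ lies between $x(s,i+\tau,j)$ and $x=x(s,i,j)$. The standard deviation of $Z$ is at most $3\sqrt d/\tau$. Since $\hat y\in[0,1]$ and $\hat x-x$ has mean zero,
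$$|\mathbf E\hat x\hat y-xy|\le\mathbf E(x-\hat x)_+\le\mathbf E(x-Z)_+\le x-x(s,i+\tau,j)+3\sqrt d/\tau .$$
Define
$$\varepsilon(s,i,j)=x(s,i,j+1)-x(s,i+\tau,j)+3\sqrt d/\tau .$$
As $\zeta=x(s,i,j+1)-x$, inequality (5) gives
$$\zeta\le\varepsilon,\qquad|g(s+1,i,j)-g(s,i,j)-xy|\le\varepsilon.\tag{6}$$

**A family of paths.** Let $\tau=\lceil d^{2/3}\rceil$, $T=\lceil d^{5/6}\rceil$ and $N=d-2T$. Fix a nonincreasing function $\chi:[0,1]\to[0,1]$. Let $U_t,U_t'$ be independent uniform variables on $[0,1]$.

For each $v\in\{0,\dots,T\}$, start a path at $(i_0,j_0)=(v,T-v)$. For $0\le t<N$, with $s=N-t-1$, set
$$\alpha_t=y(s,i_t,j_t),\qquad\beta_t=\chi(\alpha_t),$$
$$i_{t+1}=i_t+\mathbf 1\{U_t\le\alpha_t\},\qquad j_{t+1}=j_t+\mathbf 1\{U_t'\le\beta_t\}.$$
All paths use the same $U_t,U_t'$. They depend on the deterministic function $g$, and not on the random orders. Since $i_t,j_t\le T+t$ and $\tau\le T$, the estimates (6) apply at every step.

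By (M) and induction on $t$, the paths stay ordered:
$$i_t(v+1)\ge i_t(v)+1,\qquad j_t(v+1)\le j_t(v)-1 .$$
Indeed, these inequalities imply $\alpha_t(v+1)\ge\alpha_t(v)$ and $\beta_t(v+1)\le\beta_t(v)$, so they persist at time $t+1$.

Fix $t$ and write $x_v=x(s,i_t(v),j_t(v))$. Put $x_{-1}=1$, and $x_v=0$ for $v>T$. The ordering and (M) bound the error on path $v$ by
$$\varepsilon\le x_{v-1}-x_{v+\tau}+3\sqrt d/\tau.$$
The differences telescope. So the average of $\varepsilon$ over $v$ is at most
$$\frac{\tau+1}{T+1}+\frac{3\sqrt d}\tau=O(d^{-1/6}).\tag{7}$$

**Summing along the paths.** Given the past, the mean of $g(s,i_{t+1},j_{t+1})$ is
$$g(s,i_t,j_t)+\alpha_tx+\beta_ty+\alpha_t\beta_t\zeta .$$
Since $\alpha_t=y$, it follows from (6) that this is within $2\varepsilon$ of $g(s+1,i_t,j_t)+\alpha_t\beta_t$. Moreover $|g(N,i_0,j_0)-g(d,0,0)|\le3T$. Choose $v$ uniformly and sum over $t$. By (7),
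$$g(d,0,0)=\mathbf E\Big[g(0,i_N,j_N)-\sum_{t<N}\alpha_t\beta_t\Big]+O(d^{5/6}).$$

The quantity $g(0,i,j)$ is the expected rank of $i$ random columns of $X$ plus that of $j$ random columns of $B$. Coupling with binomial samples shows that it is within $2\sqrt d$ of $\rho_X(i/d)+\rho_B(j/d)$.

Let $\bar\alpha$ and $\bar\beta$ be the averages of $\alpha_t$ and $\beta_t$ over $t<N$. The sum $i_N-i_0-\sum_t\alpha_t$ consists of $N$ martingale differences bounded by $1$, so $\mathbf E|i_N-d\bar\alpha|\le3T+\sqrt d$. The same holds for $j_N$ and $\bar\beta$. Both dropout curves are $d$-Lipschitz, and so
$$g(d,0,0)=\mathbf E\Big[\rho_X(\bar\alpha)+\rho_B(\bar\beta)-\frac dN\sum_{t<N}\alpha_t\beta_t\Big]+O(d^{5/6}),\tag{8}$$
uniformly in $\chi$.

**Two choices of $\chi$.** Write $\Gamma(p,q)=\rho_X(p)+\rho_B(q)-dpq$.

First let $\chi$ be a constant $q$. The bracket in (8) is then $\Gamma(\bar\alpha,q)\le\max_p\Gamma(p,q)$. Minimizing over $q$ proves the upper bound.

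Next let $\chi=\rho_X'/d$, which is admissible by Lemma 2. By concavity of the two curves, the bracket is at least $\frac1N\sum_t\Gamma(\alpha_t,\beta_t)$. The concave function $\Gamma(\cdot,\beta_t)$ has derivative zero at $\alpha_t$. Hence
$$\Gamma(\alpha_t,\beta_t)=\max_p\Gamma(p,\beta_t)\ge\min_q\max_p\Gamma(p,q),$$
which proves the lower bound. ∎
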